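\documentclass[11pt,a4paper]{article}
\usepackage[left=2.5cm,right=2.5cm,top=3cm,bottom=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\Sp}{({\rm S}_p)}

\title{On the complexity of nonconvex optimization with a convex penalty:\\ the optimal exponent for every regularizer}
\author{Claude}
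\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nonconvex function with Lipschitz gradient and Hessian, plus a convex penalty applied to each block of variables. For every penalty, we determine the optimal exponent in the number of gradients and Hessian-vector products needed to reach an $\ve$-stationary point, uniformly in the dimension and in the weight and scale of the penalty. The exponent is $\frac32+\frac1{2p}$, where $p\in[1,2]$ is the largest number for which the curvature of the penalty along lines is superharmonic of order $p-1$. For $\ell_p$ and Schatten-$p$ regularization with $1<p<2$, this index equals $p$. These problems therefore admit a rate polynomially better than $\ve^{-2}$, although their Hessians are unbounded. The upper bound is attained by a deterministic accelerated proximal method that follows negative curvature with very long steps. For $\ell_p$ regularization, a randomized version also delivers an unscaled second-order condition at the same cost. The lower bound holds for all randomized algorithms.
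\end{abstract}

\section{Introduction}

This paper concerns the cost of computing an approximate stationary point of
\begin{equation}\label{eq:P}
\min_x\ \varphi(x):=f(x)+\psi(x),\qquad \psi(x)=\lambda\sum_{i=1}^n h(\theta x_i),\quad x_i\in\R^\nu .
\end{equation}
Here $f$ is smooth and possibly nonconvex, $h$ is a known convex penalty, and $\lambda,\theta>0$ are its weight and scale. For a homogeneous penalty such as $|t|^p$, the scale can be absorbed into the weight.

Without the penalty, the answer is known. A Lipschitz Hessian reduces the $\cO(\ve^{-2})$ cost of gradient descent to $\widetilde\cO(\ve^{-7/4})$, by acceleration~\cite{CDHS17} or by the Newton-CG method~\cite{RNW20}. The logarithms can be removed~\cite{LL23}, and the exponent $7/4$ is optimal for deterministic~\cite{Z26} and randomized~\cite{ZW26} first-order methods.

With a nonsmooth term, this rate has been reached by weakening the goal. Xie and Wright~\cite{XW} obtain it for bound constraints by tolerating an error $\ve^{3/4}$ near the bounds. Zhu~\cite{Z25}, whose paper is our starting point, does the same for the $\ell_1$ norm. For the unrelaxed residual, the exponent in~\cite{Z25} is no better than $2$, and both papers test a rescaled Hessian. Hamaguchi, Marumo and Takeda~\cite{HMT26} then showed that some loss is unavoidable: deterministic first-order methods need $\Omega(\ve^{-2})$ gradients, even for a quadratic over a known polytope. Their theorem concerns the worst convex term, and does not say what happens for a given one.

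\textit{Our goal is to find the optimal exponent of Problem~\eqref{eq:P} for each $h$, with no relaxation of stationarity.} This raises three questions. (i) Which property of $h$ governs the exponent? (ii) How can negative curvature yield a large decrease when $\nabla^2\varphi$ is not even bounded? (iii) How can a hard instance be built from an arbitrary $h$ that lacks the property? The answer to (i) is a number $p(h)\in[1,2]$, which we call the \emph{Riesz index} (Definition~\ref{def:index}). Let $\cN_h(\ve)$ be the optimal operation count (Definition~\ref{def:N}).

\begin{theorem}\label{th:main}
Let $h$ be closed and convex, with a domain that has nonempty interior, and suppose that $h$ is not a polynomial of degree at most two. Then $p(h)\in[1,2)$ and
\[
\cN_h(\ve)=\ve^{-\frac32-\frac{1}{2p(h)}+o(1)}\qquad\text{as }\ve\to0 .
\]
\end{theorem}

The excluded polynomials have index $2$ and can be absorbed into $f$. For them the formula gives the familiar $7/4$. We single out three consequences.
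\begin{itemize}
\item[(i)] For $1<p<2$, the penalties $\lambda\|x\|_p^p$, $\lambda\|Bx-b\|_p^p$ and $\lambda\|X\|_{S_p}^p$ (Schatten norm) require only $\cO(\ve^{-3/2-1/(2p)}\ln\ve^{-1})$ operations, whatever $\lambda$, $B$ and the dimension. We know of no earlier bound below $\ve^{-2}$ with this uniformity.
\item[(ii)] For $\lambda\|x\|_p^p$, the same count up to logarithms gives a point at which the \emph{unscaled} Hessian on the support is at least $-\cO(\ve^{1-1/p})I$.
\item[(iii)] Every nonaffine Lipschitz penalty, every nontrivial constraint, and $|t|^q$ with $q>2$ has exponent $2$, even for randomized methods that use Hessian-vector products.
\end{itemize}
The exponent in (i) is the one known for smooth functions with a $(p-1)$-H\"older \emph{Hessian}~\cite{MT}. For $|t|^p$, only the \emph{gradient} is $(p-1)$-H\"older.

\smallskip
\noindent\textbf{Assumption and notation.} Positive constants $L_g,L_H,\Delta$ are fixed throughout.
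\begin{assumption}\label{as}
The maps $\nabla f$ and $\nabla^2f$ are Lipschitz continuous with constants $L_g$ and $L_H$, and the initial point satisfies $\varphi(x^0)-\inf\varphi\le\Delta$.
\end{assumption}
Unmarked norms are Euclidean or spectral, and $\prox_\psi(z)=\arg\min_x\{\psi(x)+\frac12\|x-z\|^2\}$. A \emph{mollifier} is a smooth, compactly supported probability density on $\R$. The penalty $h$ is always closed and convex, with a domain that has nonempty interior.

\smallskip
\noindent\textbf{Organization.} Section~\ref{sec:pre} defines the complexity measure and the index. Section~\ref{sec:up} gives the algorithm and its analysis. Section~\ref{sec:low} proves the lower bound and Theorem~\ref{th:main}. Section~\ref{sec:con} discusses what remains open.

\section{Approximate stationary points, the Riesz index and related work}\label{sec:pre}

\subsection{Approximate stationary points}

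\begin{definition}\label{def:N}
A point $x$ is \textbf{$\ve$-stationary} if $\dist(0,\nabla f(x)+\partial\psi(x))\le\ve$. An \textbf{operation} returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)v$ for a chosen pair $(x,v)$. We write $\cN_h(\ve)$ for the least number of operations with which a randomized algorithm, given $\psi$ and $x^0$, finds an $\ve$-stationary point with probability at least $1/2$ for all $n,\lambda,\theta$ and all $(f,x^0)$ satisfying Assumption~\ref{as}.
\end{definition}

Computations that involve only $\psi$ are not counted. The strong first-order points of~\cite{Z25} are defined through $\mathcal G_t(x)=t(x-x^+)$, where $x^+=\prox_{\psi/t}(x-\nabla f(x)/t)$. For fixed $t>0$ this leads to the same exponent, because
\[
\|\mathcal G_t(x)\|\le\dist(0,\partial\varphi(x)),\qquad \dist(0,\partial\varphi(x^+))\le(1+L_g/t)\|\mathcal G_t(x)\| .
\]

\subsection{The Riesz index}

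For $1<p<2$ and a locally Lipschitz $U:\R\to\R$ that is bounded below, put
\[
\cA_pU(t):=\int_\R\frac{U(t+s)-U(t)}{|s|^p}\,ds\in(-\infty,+\infty].
\]
Up to a positive factor, $-\cA_p$ is the fractional Laplacian of order $p-1$. Its fundamental solution is the Riesz kernel $|t|^{p-2}$~\cite[Chapter I]{L72}. That is, there is $c_p>0$ such that, for every mollifier $\rho$,
\begin{equation}\label{eq:riesz}
K_p:=|\cdot|^{p-2}*\rho\qquad\text{satisfies}\qquad \cA_pK_p=-c_p\rho .
\end{equation}
A change of variables gives
\begin{equation}\label{eq:scale}
\cA_p[U(\alpha\,\cdot)](t)=|\alpha|^{p-1}\cA_pU(\alpha t),\qquad\alpha\ne0 .
\end{equation}

\begin{definition}[\textbf{Riesz index}]\label{def:index}
A \textbf{curvature profile} of a finite convex function $h$ is a function $U=(v*\rho)''\ge0$, where $v(t)=h(x+td)$ for some $x,d$ and $\rho$ is a mollifier. We say that $h$ has property $\Sp$ if it is finite everywhere and $\cA_pU\le0$ on $\R$ for all its curvature profiles. The Riesz index is
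\[
p(h):=\sup\big(\{1\}\cup\{p\in(1,2)\mid h\text{ has }\Sp\}\big).
\]
\end{definition}

By translation and~\eqref{eq:scale}, it is enough to check $\cA_pU(0)\le0$ for unit vectors $d$. Property $\Sp$ is preserved by sums, positive multiples and composition with affine maps. In particular, it passes from $h$ to $\psi$. The next lemma, proved in Appendix~\ref{app}, computes the index in the usual cases.

\begin{lemma}\label{lem:index}
\begin{itemize}
\item[(a)] If $p(h)\in(1,2)$, then $h$ has $({\rm S}_{p(h)})$. If $p(h)=2$, then $h$ is a polynomial of degree at most two.
\item[(b)] If every two-dimensional subspace of $(\R^\nu,\|\cdot\|_*)$ embeds isometrically in $L_p$, then $\|\cdot\|_*^p$ has $\Sp$.
\item[(c)] Suppose that on some line $h$ is a polynomial of degree at most two plus a nonaffine convex function of growth $\cO(|t|^q)$, where $1\le q<2$. Then $p(h)\le q$.
\item[(d)] If a nonconstant curvature profile attains its infimum, then $p(h)=1$.
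\end{itemize}
\end{lemma}

The hypothesis of (b) holds for $\ell_p$ and Euclidean norms. It also holds for the Schatten $p$-norm, by a theorem of Hein\"avaara~\cite{H}. This gives Table~\ref{tab}.

\begin{table}[h]
\centering
\caption{Riesz indices and optimal exponents.}\label{tab}
\begin{tabular}{l|c|c}\hline\hline
Penalty $h$ & $p(h)$ & Exponent\\ \hline
$|t|^p$, $\|x\|_2^p$, $\|X\|_{S_p}^p$, $(1+t^2)^{p/2}$, $|t|^p+t^2$, with $1<p<2$ & $p$ & $\frac32+\frac1{2p}$\\
$\ell_1$, elastic net, group lasso, nuclear norm, Huber & $1$ & $2$\\
$|t|^q$ with $q>2$; any $h$ that takes the value $+\infty$ & $1$ & $2$\\ \hline\hline
\end{tabular}
\end{table}

The algorithm uses $\Sp$ only through the following minimum principle. It says that the curvature at a point is almost an upper bound on the mean curvature over \emph{some} long interval around that point.

\begin{lemma}\label{lem:min}
Let $w:\R\to\R$ be smooth and convex with $\cA_pw''\le0$. Put $k(s)=(w(s)+w(-s)-2w(0))/s^2$ and $\beta(s)=\min\{L_H|s|,2L_g\}$. Then, for every $R>0$,
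\[
\inf_{s\ge R}\{k(s)+\beta(s)\}\le w''(0)+\frac{2L_g}{2-p}\Big(\frac{L_HR}{2L_g}\Big)^{p-1}.
\]
\end{lemma}
\begin{proof}
We have $k(s)=\int_{-1}^1(1-|\alpha|)w''(\alpha s)\,d\alpha$. Thus $k$ is smooth, even and nonnegative, with $k(0)=w''(0)$. By~\eqref{eq:scale} and Fubini's theorem, $\cA_pk\le0$. Since $\beta$ is subadditive,
\[
\cA_p(k+\beta)\le\int_\R\frac{\beta(s)}{|s|^p}\,ds=\frac{4L_g}{(p-1)(2-p)}\Big(\frac{L_H}{2L_g}\Big)^{p-1}.
\]
Let $m_1$ be the infimum in the statement. Let $m_0\le w''(0)$ be the minimum of $k+\beta$ on $[-R,R]$, attained at $t$. We may assume that $m_1>m_0$. Then $|t|<R$ and $t$ is a global minimizer, so
\[
\cA_p(k+\beta)(t)\ge(m_1-m_0)\frac{(R-t)^{1-p}+(R+t)^{1-p}}{p-1}\ge(m_1-m_0)\frac{2R^{1-p}}{p-1}.
\]
Comparing the two displays proves the claim.
\end{proof}

\subsection{Related techniques}

Several tools below are borrowed. Running a convex accelerated method until it produces a certificate of nonconvexity is due to Carmon, Duchi, Hinder and Sidford~\cite{CDHS17}. We use subgradients at the proximal point as in~\cite{MS13}, and the cubic model of~\cite{NP06}. In the lower bound, a chain with a marginally stable rest state and a device for neutralizing distant queries go back to~\cite{CDHS20}. The use of long linear blocks in the chain is in the spirit of~\cite{Z26}. Hiding directions behind a Gaussian matrix, with a likelihood-ratio analysis, comes from~\cite{SER18}. Our contributions are the index, the long step of Lemma~\ref{lem:long}, and the conversion of any violation of $\Sp$ into a hard instance.

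\section{The accelerated proximal gradient and long-step method}\label{sec:up}

In this section, $\psi$ is any convex function with property $\Sp$, where $1<p<2$. It need not be separable.

\subsection{Algorithm}

Define $\gamma,R>0$ by
\begin{equation}\label{eq:par}
\gamma R=\ve,\quad\frac{2L_g}{2-p}\Big(\frac{L_HR}{2L_g}\Big)^{p-1}=\frac\gamma4;
\qquad\text{thus}\quad
\gamma=L_g\Big(\frac{8}{2-p}\Big)^{1/p}\Big(\frac{L_H\ve}{2L_g^2}\Big)^{1-1/p}.
\end{equation}
We assume that $\ve$ is so small that $\gamma\le L_g/2$. Then~\eqref{eq:par} implies $L_HR\le\gamma/4$. Put
\[
D=\gamma R^2/100,\qquad \tau=\sqrt{\gamma/(8L_g)},\qquad K=\lceil\tau^{-1}\ln(L_g/\gamma)\rceil .
\]
The \textbf{long step} from $u$ along a unit vector $d$ moves to $u+td$, where $t$ is a global minimizer over $\R$ of
\begin{equation}\label{eq:model}
Q(t)+\frac{L_H}6|t|^3,\qquad Q(t):=f(u)+t\nabla f(u)^\top d+\frac{t^2}2d^\top\nabla^2f(u)d+\psi(u+td).
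\end{equation}
This function majorizes $\varphi(u+td)$, and forming it costs one operation.

Given $x^k$, the method works with $f_k:=f+\gamma\|\cdot-x^k\|^2$ and $\varphi_k:=f_k+\psi$. It generates points $y^i$ and vectors $g^i\in\nabla f_k(y^i)+\partial\psi(y^i)$. We say that a pair $(y^i,u)$ \emph{passes} if
\begin{equation}\label{eq:test}
\varphi_k(u)\ge\varphi_k(y^i)+(g^i)^\top(u-y^i)+\frac\gamma2\|u-y^i\|^2 .
\end{equation}

\begin{algorithm}[h]
\caption{Accelerated proximal gradient and long-step method}\label{alg}
\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State $y^0=z^0=x^k$.
\For{$j=0,\ldots,K-1$}
\State $w^j=(y^j+\tau z^j)/(1+\tau)$ and $y^{j+1}=\prox_{\psi/(2L_g)}\big(w^j-\nabla f_k(w^j)/(2L_g)\big)$.
\State $g^{j+1}=2L_g(w^j-y^{j+1})+\nabla f_k(y^{j+1})-\nabla f_k(w^j)$.
\State $z^{j+1}=(1-\tau)z^j+\tau(y^{j+1}-g^{j+1}/\gamma)$.
\State If $\varphi(y^{j+1})\le\varphi(x^k)-D$, set $x^{k+1}=y^{j+1}$ and go to the next $k$.
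\State Test the pairs $(y^{j+1},y^j)$ and $(y^{j+1},y^0)$.
\EndFor
\State Test the pairs $(y^i,y^K)$, $1\le i\le K$. If all pass, stop and output $y^K$.
\EndFor
\Statex As soon as a tested pair $(y^i,u)$ fails, obtain $x^{k+1}$ by the long step from $u$ along $(y^i-u)/\|y^i-u\|$, and go to the next $k$.
\end{algorithmic}
\end{algorithm}

\subsection{Global complexity results}

We first show that nonconvexity on a segment, however short, yields a decrease of order $\gamma R^2$.

\begin{lemma}\label{lem:long}
Let $\|d\|=1$ and $0<\ell\le R/4$. Suppose that $t\mapsto\varphi(u+td)+\frac\gamma2t^2$ is not convex on $[0,\ell]$. Then the long step from $u$ along $d$ reaches a point $u^+$ with
\[
\varphi(u^+)\le\max\{\varphi(u),\varphi(u+\ell d)\}-\gamma R^2/4 .
\]
\end{lemma}
\begin{proof}
On $[0,\ell]$, the second derivative of $\varphi(u+td)-Q(t)$ is at most $L_H\ell\le\gamma/16$ in absolute value. Hence $Q+\frac{15}{32}\gamma t^2$ is not convex there. For every mollifier $\rho$ supported close enough to $0$, the function $Q_\rho=Q*\rho$ therefore satisfies
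\[
-\Gamma:=\min_{[0,\ell]}Q_\rho''<-\tfrac{15}{16}\gamma .
\]
Let $t_0$ attain this minimum. Since $Q_\rho''\ge-\Gamma$ on $[0,\ell]$,
\[
Q_\rho(t_0)\le\max\{Q_\rho(0),Q_\rho(\ell)\}+\Gamma R^2/128 .
\]
Put $a=d^\top\nabla^2f(u)d$, and let $w$ be the mollified section of $\psi$, centered at $t_0$. Then $w''(0)=-\Gamma-a$. By Lemma~\ref{lem:min} and~\eqref{eq:par}, there is $s\ge R$ with
\[
k(s)+\beta(s)\le-\Gamma-a+\tfrac5{16}\gamma<2L_g .
\]
As $k\ge0$, this forces $\beta(s)=L_Hs$ and $s<2L_g/L_H$. Consequently,
\[
\frac{Q_\rho(t_0+s)+Q_\rho(t_0-s)}2=Q_\rho(t_0)+\frac{s^2}2(a+k(s))\le Q_\rho(t_0)-\frac{R^2}2\Big(\Gamma-\frac5{16}\gamma\Big)-\frac{L_H}2s^3 .
\]
Moreover, $|t_0\pm s|^3\le(5s/4)^3\le3s^3$. Using $\Gamma>\frac{15}{16}\gamma$, we obtain
\[
\min_{|t|\le3L_g/L_H}\Big\{Q_\rho(t)+\frac{L_H}6|t|^3\Big\}\le\max\{Q_\rho(0),Q_\rho(\ell)\}-0.3\,\gamma R^2 .
\]
Let the support of $\rho$ shrink to $0$, so that $Q_\rho\to Q$ locally uniformly. The result follows from $Q(0)=\varphi(u)$ and $Q(\ell)\le\varphi(u+\ell d)+\gamma R^2/1536$.
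\end{proof}

\begin{lemma}\label{lem:epoch}
Iteration $k$ of Algorithm~\ref{alg} either ends with $\varphi(x^{k+1})\le\varphi(x^k)-D$, or outputs an $\ve$-stationary point whose value is at most $\varphi(x^k)$.
\end{lemma}
\begin{proof}
Let $E_j(u)=\varphi_k(y^j)-\varphi_k(u)+\frac\gamma2\|z^j-u\|^2$. We claim that if $(y^{j+1},y^j)$ and $(y^{j+1},u)$ pass, then
\begin{equation}\label{eq:pot}
E_{j+1}(u)\le(1-\tau)E_j(u)-\|g^{j+1}\|^2/(8L_g).
\end{equation}
Write $y=y^{j+1}$, $g=g^{j+1}$ and $\bar z=(1-\tau)z^j+\tau y$. The two tests and the convexity of the squared norm give
\begin{align*}
\varphi_k(y)&\le(1-\tau)\varphi_k(y^j)+\tau\varphi_k(u)+g^\top\big(y-(1-\tau)y^j-\tau u\big)-\tfrac{\tau\gamma}2\|y-u\|^2,\\
\tfrac\gamma2\|z^{j+1}-u\|^2&\le\tfrac{(1-\tau)\gamma}2\|z^j-u\|^2+\tfrac{\tau\gamma}2\|y-u\|^2-\tau g^\top(\bar z-u)+\tfrac1{16L_g}\|g\|^2 .
\end{align*}
When these are added, the terms linear in $g$ sum to $-(1-\tau^2)g^\top(w^j-y)$. Since $\nabla f_k$ is $2L_g$-Lipschitz, $\|g-2L_g(w^j-y)\|\le2L_g\|w^j-y\|$. Squaring gives $g^\top(w^j-y)\ge\|g\|^2/(4L_g)$. With $\tau^2\le1/4$, this proves~\eqref{eq:pot}.

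Suppose that the first $j$ inner steps were completed without leaving iteration $k$. Then $E_j(x^k)\le0$ by~\eqref{eq:pot}, and $\varphi(y^j)>\varphi(x^k)-D$. Hence
\begin{equation}\label{eq:inv}
\varphi_k(y^j)\le\varphi(x^k),\qquad \|y^j-x^k\|^2+\tfrac12\|z^j-x^k\|^2\le D/\gamma .
\end{equation}
In particular, $\|w^j-y^j\|^2\le\tau^2\|z^j-y^j\|^2\le3\tau^2D/\gamma$. The proximal step minimizes a model that majorizes $\varphi_k$ and exceeds it at $y^j$ by at most $2L_g\|w^j-y^j\|^2$. Thus $\varphi_k(y^{j+1})\le\varphi(x^k)+D$. If a pair containing $y^{j+1}$ is tested, then $\varphi(y^{j+1})>\varphi(x^k)-D$, so $\|y^{j+1}-x^k\|^2\le2D/\gamma$.

\noindent\textbf{Case 1. A pair fails.} Both of its points have value at most $\varphi(x^k)+D$, and their distance is at most $(1+\sqrt2)R/10<R/4$. Failure of~\eqref{eq:test} implies the nonconvexity assumed in Lemma~\ref{lem:long}. Therefore $\varphi(x^{k+1})\le\varphi(x^k)+D-25D$.

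\noindent\textbf{Case 2. The point $y^K$ is output.} We have $E_K(y^K)\ge0$ and $E_0(y^K)\le\varphi(x^k)-\varphi(y^K)\le D$. By~\eqref{eq:pot}, $\|g^K\|^2\le8L_g(1-\tau)^KD\le0.08\,\ve^2$. By~\eqref{eq:inv}, $2\gamma\|y^K-x^k\|\le\ve/5$. So $g^K-2\gamma(y^K-x^k)\in\partial\varphi(y^K)$ has norm at most $\ve$.

In the remaining case, the algorithm has checked the decrease directly.
\end{proof}

\begin{theorem}\label{th:up}
Let Assumption~\ref{as} hold, let $\psi$ have $\Sp$, and let $\gamma\le L_g/2$. Then Algorithm~\ref{alg} outputs an $\ve$-stationary point after
\[
\cO\Big(\Big(1+\frac{\Delta\gamma}{\ve^2}\Big)\sqrt{\frac{L_g}\gamma}\,\ln\frac{L_g}\gamma\Big)=\cO\big(\ve^{-\frac32-\frac1{2p}}\ln\ve^{-1}\big)
\]
operations and proximal steps. The bound depends on $\psi$ only through $p$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:epoch}, there are at most $1+\Delta/D=1+100\Delta\gamma/\ve^2$ iterations. Each costs $\cO(K)$.
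\end{proof}

For $\psi=\lambda\|x\|_p^p$, we also obtain the analogue of the strong second-order points of~\cite{Z25}. We use the Lanczos oracle of~\cite[Lemma 2]{RNW20}. Given a symmetric $n\times n$ matrix of norm at most $M$, it uses $\cO(\sqrt{M/\epsilon}\ln(n/\sigma_{\rm f}))$ products. It either finds a unit vector of curvature at most $-\epsilon/2$, or certifies that all eigenvalues are at least $-\epsilon$. A false certificate has probability at most $\sigma_{\rm f}$.

\begin{corollary}
Let $\psi=\lambda\|x\|_p^p$ on $\R^n$, with $1<p<2$. With probability at least $1-\sigma_{\rm f}$, one can find in $\cO(\ve^{-3/2-1/(2p)}\ln\frac n{\ve\sigma_{\rm f}})$ operations a point $x$ with
\[
\|\nabla\varphi(x)\|\le\ve,\qquad(\nabla^2\varphi(x))_{I_{\ne0}}\succeq-8\gamma I,\qquad I_{\ne0}=\{i\mid x_i\ne0\}.
\]
\end{corollary}
\begin{proof}
At an output $x$ of Algorithm~\ref{alg}, let $G$ and $G_\psi\succeq0$ be the Hessians of $\varphi$ and $\psi$ in the variables $I_{\ne0}$. Put $S=(I+G_\psi/L_g)^{-1/2}$, so that $\|SGS\|\le2L_g$. Call the oracle on $SGS$ with $\epsilon=4\gamma$.

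If it returns $u$, then $d=Su/\|Su\|$ has $d^\top Gd\le-2\gamma$. By Lemma~\ref{lem:long} with $\ell\to0$, the long step decreases $\varphi$ by at least $25D$. We then restart the algorithm.

Otherwise $SGS\succeq-4\gamma I$, and we stop. A unit eigenvector $v$ of $G$ with a negative eigenvalue has $v^\top G_\psi v\le L_g$. Hence $\|S^{-1}v\|^2\le2$ and $v^\top Gv\ge-8\gamma$. There are at most $1+\Delta/D$ oracle calls, and a union bound finishes the proof.
\end{proof}

\section{The matching lower bound}\label{sec:low}

In this section, $1<p<2$ and $h$ does \emph{not} have $\Sp$. The letters $c$ and $C$ denote positive constants that depend only on $h$ and $p$.

\subsection{Construction}

There are three stages. We average many dilated copies of the penalty to obtain a potential that behaves like $|t|^{p+1}$. From it we build a chain whose stationary points are all far from its rest state. We then hide each variable of the chain in a random direction.

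\begin{lemma}\label{lem:cusp}
There exist $c_0>0$, a point $\bar x$, a unit vector $\bar d$, and independent random variables $Z$ and $A$ with the following properties. The variable $Z$ is bounded, and $A$ is symmetric with $\E A^2=1$. If
\[
\pi(t):=\bar d^\top\prox_{c_0h}(\bar x+t\bar d),\qquad\sigma(t):=\E[A\,\pi(Z+At)],
\]
then $\sigma$ is odd and $C^1$, $0\le\sigma'\le1$, and $\sigma'(t)=\sigma_0-(\sigma_1+o(1))|t|^{p-1}$ as $t\to0$, with $\sigma_0,\sigma_1>0$.
\end{lemma}
\begin{proof}
For $a>0$, let $e_a(z)=\min_x\{ah(x)+\frac12\|x-z\|^2\}$. As $a\downarrow0$, the function $e_a/a$ increases to $h$, locally uniformly in the interior of the domain. Given $\bar x,\bar d,\rho$, put $w_a=e_a(\bar x+\cdot\,\bar d)*\rho$ and $U_a=w_a''\in[0,1]$.

If $h$ is finite, choose $\bar x,\bar d,\rho$ so that the corresponding profile $U$ of $h$ has $\cA_pU(0)>0$. Then $U_a/a\to U$ locally in $C^1$. Fatou's lemma gives $\liminf\cA_pU_a(0)/a>0$.

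If $h$ is not finite, choose $\bar x$ in the interior of the domain, a direction $\bar d$ whose ray leaves the domain, and $\rho$ supported near $0$. Then $w_a/a$ converges in $C^3$ near $0$, whereas $w_a(t_1)/a\to\infty$ for some $t_1>0$. Hence $\int_0^{t_1}U_a/a\to\infty$, and so $\cA_pU_a(0)/a\to\infty$.

In both cases, a small $c_0$ gives $U_{c_0}(0)<1$ and $\cA_pU_{c_0}(0)>0$. Let $-Z$ have density $\rho$. Since $\nabla e_{c_0}(z)=z-\prox_{c_0h}(z)$, the derivative of $\E\pi(Z+t)$ is $1-U_{c_0}(t)$. Let $A$ have density $C_0|\alpha|^{-p-2}$ on $|\alpha|\ge\alpha_0$, with $\alpha_0$ chosen so that $\E A^2=1$. Then
\[
\sigma'(t)=1-\E[A^2U_{c_0}(At)]=1-U_{c_0}(0)-C_0|t|^{p-1}\int_{|s|\ge\alpha_0|t|}\frac{U_{c_0}(s)-U_{c_0}(0)}{|s|^p}\,ds .
\]
The integral tends to $\cA_pU_{c_0}(0)\in(0,\infty)$ as $t\to0$.
\end{proof}

\noindent\textbf{The potential.} Let $H$ be the convex conjugate of $t\mapsto\int_0^t\sigma$. It is even and $1$-strongly convex, and $\partial H=\sigma^{-1}$. Near $0$ it is $C^2$, with $H''(t)=\kappa+(C_1+o(1))|t|^{p-1}$, where $\kappa=1/\sigma_0$ and $C_1>0$. Fix $t_*>0$ such that $H''(t)\ge\kappa+\frac{C_1}2|t|^{p-1}$ for $|t|\le4t_*$. Choose a smooth even $\zeta$ with $\zeta(0)=0$ and $0\le\zeta''\le\kappa$, such that $\zeta''=\kappa$ on $[-2t_*,2t_*]$ and $\zeta''=0$ outside $[-3t_*,3t_*]$. Then $V:=H-\zeta$ is even and convex, and for some $C_2>0$,
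\begin{equation}\label{eq:V}
V'(t)=(C_2+o(1))\,t|t|^{p-1}\quad(t\to0),\qquad|\omega|\ge c\min\{|t|^p,|t|\}\quad\text{for all }\omega\in\partial V(t).
\end{equation}

\noindent\textbf{The chain.} Let $P(y)=py+p-1-y|y|^{p-1}$. This function decreases on $(-\infty,-1]$, vanishes at $-1$, and increases on $[-1,0]$. Put $J=P(-3/4)/2>0$. For a small $r\in(0,t_*)$, set
\[
\mu=C_2r^{p-1},\qquad m=\lceil\mu^{-1/2}\rceil,\qquad B=\tfrac1{50}\,{\rm tridiag}(-1,2,-1)\in\R^{3m\times3m}.
\]
Let $a_-$ and $a_+$ be the indicator vectors of the first and last $m$ coordinates, divided by $\sqrt m$. We have $(B^{-1})_{ik}=50\,i(3m+1-k)/(3m+1)$ for $i\le k$. This gives $\|B^{-1}\|\le100m^2$ and $a_-^\top B^{-1}a_+\ge4m^2$. Define $\vartheta>0$ by $\vartheta^2a_-^\top B^{-1}a_+=J\mu$. Then
\begin{equation}\label{eq:B}
\|B^{-1}\|\le C/\mu,\qquad\vartheta\le C\mu .
\end{equation}

For $T\ge2$, the variable $s\in\R^N$ consists of \emph{gates} $\delta_1,\ldots,\delta_T\in\R$ and \emph{wires} $w_1,\ldots,w_{T-1}\in\R^{3m}$. With $\bar w_l=\vartheta B^{-1}(\delta_la_-+\delta_{l+1}a_+)$, define a symmetric matrix $M$ by
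\[
\tfrac12s^\top Ms=\sum_{l=1}^{T-1}\Big[\tfrac12(w_l-\bar w_l)^\top B(w_l-\bar w_l)-J\mu\,\delta_l\delta_{l+1}\Big]+\big(J-\tfrac p2\big)\mu\sum_{l=1}^T\delta_l^2 .
\]
On expansion, the products $\delta_l\delta_{l+1}$ cancel. Hence $\delta_l$ is coupled only to the first third of $w_l$ and the last third of $w_{l-1}$. Also, $\|M\|\le0.08+C\mu\le0.1$ for small $r$. The \emph{level} of an index $j\in\{1,\ldots,N\}$ is its distance from $\delta_1$ in the graph of nonzero entries of $M$. The level of $\delta_T$ is at least $m(T-1)$.

Put $\bar s_j=-r$ for gates and $\bar s_j=0$ for wire coordinates. For $F\in\{H,\zeta,V\}$, write $F_j(t)=F(\bar s_j+t)-F(\bar s_j)-F'(\bar s_j)t$. Define
\[
\Psi(s)=\sum_j\zeta_j(s_j)-\tfrac12s^\top Ms+J\mu r\,\delta_1,\qquad\cE(s)=\sum_jH_j(s_j)-\Psi(s).
\]
The gradient of $\Psi$ is $(\kappa+1)$-Lipschitz.

\begin{lemma}\label{lem:chain}
There is $\epsilon_0\in(0,1)$, depending only on $h$ and $p$, such that the following hold for all small $r$ and all $T\ge2$.
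\begin{itemize}
\item[(a)] $\inf\cE\ge-C\mu r^2T$.
\item[(b)] If $\dist(0,\partial\cE(s))\le\epsilon_0\mu r$, then $\delta_T\ge r$.
\end{itemize}
\end{lemma}
\begin{proof}
Note that $\cE(s)=\sum_jV_j(s_j)+\frac12s^\top Ms-J\mu r\delta_1$.

(a) Drop the nonnegative wire terms. By~\eqref{eq:V}, with $t=\delta_l-r$, gate $l$ contributes at least $c\min\{|t|^{p+1},t^2\}-C\mu(t^2+r^2)$. For small $r$ this is at least $-C\mu r^2$.

(b) Take a subgradient of norm at most $\epsilon_0\mu r$, and let $\omega(\cdot)$ denote the subgradients of $V$ that it selects. Put $\delta_0=r$ and $\delta_{T+1}=0$. Its wire and gate components are
\begin{gather}
B(w_l-\bar w_l)+\omega(w_l),\label{eq:wire}\\
\begin{split}
\omega(\delta_l-r)-V'(-r)-p\mu\delta_l&+J\mu(2\delta_l-\delta_{l-1}-\delta_{l+1})\\
&-\vartheta a_-^\top(w_l-\bar w_l)-\vartheta a_+^\top(w_{l-1}-\bar w_{l-1}),
\end{split}\label{eq:gate}
\end{gather}
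where terms of nonexistent wires are omitted. Let $Y=\max_{0\le l\le T}|\delta_l|\ge r$. Multiply~\eqref{eq:wire} by $w_l$ and use $w_l^\top\omega(w_l)\ge0$. This gives $w_l^\top Bw_l\le C\mu Y\|w_l\|$. By~\eqref{eq:B},
\[
\|w_l\|+\|\bar w_l\|\le CY,\qquad w_l^\top Bw_l\le C\mu Y^2 .
\]
Now~\eqref{eq:gate} shows that $|\omega(\delta_l-r)|\le C\mu Y$ for $1\le l\le T$. If $Y\ge2r$, apply this at an index attaining $Y$. By~\eqref{eq:V} we get $\min\{Y^p,Y\}\le C\mu Y$. Thus $Y\le Cr$ for small $r$.

It follows that $\|w_l\|_\infty^2\le150m\,w_l^\top Bw_l\le Cr^2/m$. Therefore $\|\omega(w_l)\|\le C\|w_l\|_\infty^{p-1}\|w_l\|=o(\mu r)$ as $r\to0$, uniformly in $T$. By~\eqref{eq:wire} and~\eqref{eq:B}, $\vartheta\|w_l-\bar w_l\|\le(C\epsilon_0+o(1))\mu r$. Divide~\eqref{eq:gate} by $\mu r$ and put $y_l=\delta_l/r-1$. Using~\eqref{eq:V}, we obtain
\begin{equation}\label{eq:logic}
|P(y_l)+J(y_{l-1}+y_{l+1}-2y_l)|\le C\epsilon_0+o(1)<\min\{J/4,\,P(-5/4)\},\qquad1\le l\le T,
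\end{equation}
once $\epsilon_0$ and $r$ are small. Here $y_0=0$ and $y_{T+1}=-1$.

If $\min_ly_l\le-5/4$, then~\eqref{eq:logic} fails at a minimizing index. So $y_l>-5/4$ for all $l$. Next suppose that $y_{l-1}\ge0>y_l$ for some $l\le T$. The expression inside the absolute value is then at least $P(y_l)-J(5/4+2y_l)$. This is at least $J/4$ if $y_l\le-3/4$, and at least $2J-5J/4$ otherwise. Both contradict~\eqref{eq:logic}. By induction $y_T\ge0$, that is, $\delta_T\ge r$.
\end{proof}

\noindent\textbf{The instance.} Fix $r$ and $T$, and take $q\in(0,1/2)$, $\eta\in(0,1/60)$ and a large $n$. We use $nN$ blocks $x_{ji}\in\R^\nu$, where $j\le N$ and $i\le n$. For each block, draw independently a copy $Z_{ji}$ of $Z$, a copy $A_{ji}$ of $A\mathbf 1\{|A|\le1/q\}$, and a copy $\xi_{ji}$ of
\[
\xi=\begin{cases}1&\text{with probability }q,\\-q/(1-q)&\text{with probability }1-q.\end{cases}
\]
Thus $\E\xi=0$ and $\E\xi^2=q/(1-q)$. In~\eqref{eq:P}, set $\theta^2=n\E\xi^2$ and $\lambda=c_0/\theta^2$. Then $\prox_\psi$ acts on each block by $z\mapsto\theta^{-1}\prox_{c_0h}(\theta z)$. Define vectors $b,u_1,\ldots,u_N$ by
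\[
b_{ji}=\theta^{-1}\big(\bar x+(Z_{ji}+A_{ji}H'(\bar s_j))\bar d\big),\qquad(u_j)_{ji}=\theta^{-1}A_{ji}\xi_{ji}\bar d,
\]
with $(u_j)_{j'i}=0$ for $j'\ne j$. Let $\cU$ be the matrix with columns $u_j$.

Let $W=(G+G^\top)/\sqrt{2\bar n}$, where $G$ is a standard Gaussian matrix of order $\bar n=\nu nN$. With $x^0=\prox_\psi(b)$ and $z=x-x^0$, define
\begin{equation}\label{eq:f}
f(x)=\tfrac12\|x-b\|^2+\chi(\|z\|/R_1)\,\Xi(z),\qquad\Xi(z)=-\Psi(\cU^\top z)+\tfrac\eta2z^\top Wz .
\end{equation}
Here $\chi$ is a fixed smooth function with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The radius is $R_1=3+10\Lambda$, where $\Lambda/2$ is the Lipschitz constant of $\Psi(s)+\frac12s^\top Ms$. This constant is finite because $\zeta'$ is bounded, and it does not depend on $q$, $\eta$ or $n$.

\begin{lemma}\label{lem:embed}
Let $\ve=\epsilon_0\mu r/(3\kappa+3)$, with $r$ small. There are $q$ and $\eta$ such that the following hold with probability tending to one as $n\to\infty$.
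\begin{itemize}
\item[(a)] $\nabla f$ and $\nabla^2f$ are $C$-Lipschitz, and $\varphi(x^0)-\inf\varphi\le C\mu r^2T$.
\item[(b)] Every $\ve$-stationary point has $\|z\|<R_1$ and $u_*^\top z\ge r/2$, where $u_*$ is the column of $\cU$ that belongs to $\delta_T$.
\end{itemize}
\end{lemma}
\begin{proof}
The $u_j$ have disjoint supports. By the law of large numbers, $\|\cU\|^2\le1.1$ with probability tending to one. The standard bound $\|W\|\le3$ also holds with probability tending to one. We work on these events.

The Hessian of $\Xi$ is bounded by $C$ and is $C$-Lipschitz. Also $\Xi(0)=0$ and $\|\nabla\Xi(0)\|\le C$. For $\|z\|\le2R_1$, we thus have $\|\nabla\Xi\|\le CR_1$ and $|\Xi|\le CR_1^2$. The $k$th derivative of the cutoff is $\cO(R_1^{-k})$, so the product rule gives the Lipschitz bounds.

The function $\Xi$ is the sum of a $\Lambda$-Lipschitz function and a quadratic form whose Hessian has norm at most $0.11+3\eta\le1/6$. Hence the last term of $f$ has a gradient of norm at most $5\Lambda+\|z\|/2$. On the other hand, $\Phi:=\psi+\frac12\|\cdot-b\|^2$ is $1$-strongly convex with minimizer $x^0$, so its subgradients have norm at least $\|z\|$. Consequently, every $1$-stationary point has $\|z\|<R_1$, and the cutoff equals one near it.

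Define
\[
\hat\sigma_j(t)=u_j^\top\big(\prox_\psi(b+tu_j)-x^0\big),\qquad\sigma_j(t)=\sigma(H'(\bar s_j)+t)-\bar s_j .
\]
Then $\sigma_j=(\partial H_j)^{-1}$. Writing $Z'_{ji}=Z_{ji}+A_{ji}H'(\bar s_j)$, we have
\[
\hat\sigma_j(t)=\frac1{n\E\xi^2}\sum_{i=1}^nA_{ji}\xi_{ji}\big[\pi(Z'_{ji}+A_{ji}\xi_{ji}t)-\pi(Z'_{ji})\big].
\]
This average converges in probability. The convergence is uniform on bounded sets, because $\hat\sigma_j$ is $\|u_j\|^2$-Lipschitz. Without the truncation of $A$, the limit would be
\[
\frac{\E[\xi\,\sigma_j(\xi t)]}{\E\xi^2}=(1-q)\Big[\sigma_j(t)-\sigma_j\Big(\frac{-qt}{1-q}\Big)\Big],
\]
which is within $2q|t|$ of $\sigma_j(t)$. Truncation changes the limit by at most $\E[A^2;|A|>1/q]\,|t|$. Below, $\iota$ denotes errors that can be made arbitrarily small by taking $q$ and $\eta$ small and then $n$ large.

Let $g\in\partial\varphi(x)$ with $\|g\|\le1$. Put $s=\cU^\top z$ and $\tau=\nabla\Psi(s)$. Both are bounded independently of $q$, $\eta$ and $n$. The inclusion $\cU\tau+g-\eta Wz\in\partial\Phi(x)$ means that
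\[
x=\prox_\psi(b+\cU\tau+g-\eta Wz).
\]
Let $s'_j=\sigma_j(\tau_j)$. The proximal map is nonexpansive, so $\|s-s'\|\le2\|g\|+\iota$. Since $\tau_j\in\partial H_j(s_j')$, we also have $\nabla\Psi(s)-\nabla\Psi(s')\in\partial\cE(s')$.

If $\|g\|\le\ve$ and $\iota\le\ve$, then $\dist(0,\partial\cE(s'))\le3(\kappa+1)\ve=\epsilon_0\mu r$. Lemma~\ref{lem:chain}(b) gives $u_*^\top z\ge r-3\ve\ge r/2$. This proves (b).

Finally, let $x$ minimize $\varphi$, and take $g=0$. The conjugate function
\[
\tau\mapsto\max_y\{\tau^\top\cU^\top(y-x^0)-\Phi(y)+\Phi(x^0)\}
\]
vanishes at $0$ and has gradient $(\hat\sigma_j(\tau_j))_j$. Therefore
\[
\Phi(x)-\Phi(x^0)\ge\tau^\top s-\sum_j\int_0^{\tau_j}\hat\sigma_j\ge\tau^\top s'-\sum_j\int_0^{\tau_j}\sigma_j-\iota=\sum_jH_j(s_j')-\iota .
\]
It follows that $\varphi(x)-\varphi(x^0)\ge\cE(s')-\iota$. Lemma~\ref{lem:chain}(a) completes the proof of (a).
\end{proof}

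\subsection{Global complexity results}

All parameters except $n$ are now fixed. We reveal every $Z_{ji}$ and $A_{ji}$ to the algorithm, and hence also $b$ and $x^0$. Conditionally on these data, the $u_j$ are independent and bounded uniformly in $n$. For every unit vector $v$,
\begin{equation}\label{eq:iso}
\E(u_j^\top v)^2=\frac1n\sum_{i=1}^nA_{ji}^2(\bar d^\top v_{ji})^2\le\frac1{q^2n}.
\end{equation}
Put $M'=M-\kappa I$ and $\cM=\eta W+\cU M'\cU^\top$. The next lemma says that a product with $\cM$ uncovers at most one level.

\begin{lemma}\label{lem:hide}
Suppose that, for each $n$, orthonormal vectors $v_1,v_2,\ldots$ are chosen so that $v_k$ is a function of the revealed data, independent randomness, $\cM v_1,\ldots,\cM v_{k-1}$, and the $u_j$ of level at most $k$. Then, for fixed $k$ and every $j$ of level greater than $k$, the variable $\sqrt n\,u_j^\top v_k$ is bounded in probability as $n\to\infty$.
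\end{lemma}
\begin{proof}
Let $\Pi_l$ be the orthogonal projector onto the complement of $v_1,\ldots,v_{l-1}$. Since $\cM$ is symmetric, the new information in $\cM v_l$ is $\Pi_l\cM v_l$. Condition on $\cU$ and on the past. By rotational invariance, as in~\cite{SER18}, this vector is Gaussian with mean $\Pi_l\cU M'\cU^\top v_l$ and covariance $\eta^2(\Pi_l+v_lv_l^\top)/\bar n$. Call the law of the whole process $\mathbb P$.

Define a second law $\mathbb Q$ by replacing $u_j^\top v_l$ with zero in this mean, for all $j$ of level greater than $l$. The new mean involves only vectors of level at most $l+1$. Under $\mathbb Q$, therefore, $v_k$ is independent of the $u_j$ of level greater than $k$, given the revealed data. By~\eqref{eq:iso} and Chebyshev's inequality, the claim holds under $\mathbb Q$.

We transfer it to $\mathbb P$ by induction on $k$. Let $\mathcal L$ be the likelihood ratio $d\mathbb P/d\mathbb Q$ for $\cU$ and the history of the first $k-1$ responses. Under $\mathbb P$,
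\[
\ln\mathcal L=\sum_{l<k}\big(\alpha_lX_l+\tfrac12\alpha_l^2\big).
\]
Here the $X_l$ are standard normal, and $\alpha_l$ is the distance between the two means in the metric of the inverse covariance. Up to a factor independent of $n$, $\alpha_l$ is at most the maximum of $\sqrt n|u_j^\top v_l|$ over $j$ of level greater than $l$. By the induction hypothesis, $\mathcal L$ is bounded in probability under $\mathbb P$. For every event $\mathcal F$ determined by $\cU$ and this history, and every $a>0$,
\[
\mathbb P(\mathcal F)\le\mathbb P(\mathcal L>a)+a\,\mathbb Q(\mathcal F).
\]
Apply this to $\mathcal F=\{\sqrt n|u_j^\top v_k|>t\}$, choosing first $a$ and then $t$ large.
\end{proof}

\begin{theorem}\label{th:low}
Let $1<p<2$, and suppose that $h$ does not have $\Sp$. Then
\[
\cN_h(\ve)=\Omega\big(\ve^{-\frac32-\frac1{2p}}\big)\qquad\text{as }\ve\to0 .
\]
\end{theorem}
\begin{proof}
Replacing $\varphi(x)$ by $a\varphi(a'x)$, with $a,a'>0$, preserves the form~\eqref{eq:P}. It adjusts $L_g$ and $L_H$ to any desired values, and changes $\ve$ and $\Delta$ by constant factors. We may thus assume that $L_g$ and $L_H$ are the constants of Lemma~\ref{lem:embed}(a). Given $\ve$, choose $r$ as in that lemma, so that $r^p\asymp\ve$. Choose $T\asymp\Delta/(\mu r^2)$ so that the initial gap is at most $\Delta$. Then
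\[
m(T-1)\asymp r^{-(p-1)/2}\,r^{-(p+1)}\asymp\ve^{-\frac32-\frac1{2p}} .
\]

Consider an algorithm that uses $I$ operations, where $2I+1<m(T-1)$. Let $u_\circ$ be the column of $\cU$ that belongs to $\delta_1$. It has level zero. We can write
\[
\Xi(z)=\tfrac12z^\top\cM z-J\mu r\,u_\circ^\top z-\sum_j\Big[\zeta_j(u_j^\top z)-\tfrac\kappa2(u_j^\top z)^2\Big].
\]
The $j$th bracket vanishes, together with its derivatives, when $|u_j^\top z|<t_*$.

We simulate the algorithm as follows. At its $i$th query $(x,v)$, choose $v_{2i-1}$ and $v_{2i}$ so that $z=x-x^0$ and $v$ lie in the span of $v_1,\ldots,v_{2i}$. Answer the query from~\eqref{eq:f}, using $\cM z$ and $\cM v$, but omit the brackets of level greater than $2i$. Choose $v_{2I+1}$ so that the span also contains the displacement $\hat z$ of the output. This process satisfies the hypothesis of Lemma~\ref{lem:hide}.

If $\|z\|\ge2R_1$, the simulated answer is exact because of the cutoff. If $\|z\|<2R_1$, Lemma~\ref{lem:hide} shows that $u_j^\top z\to0$ in probability for every omitted $j$. So the simulation agrees with the real run with probability tending to one. For the same reason, the probability that $\|\hat z\|<R_1$ and $u_*^\top\hat z\ge r/2$ tends to zero.

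By Lemma~\ref{lem:embed}, with probability tending to one, the instance satisfies Assumption~\ref{as} and the output is not $\ve$-stationary. Hence there is an admissible instance on which the algorithm succeeds with probability less than $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:index}(a) gives $p(h)<2$. If $p(h)>1$, the same lemma allows us to apply Theorem~\ref{th:up} with $p=p(h)$. If $p(h)=1$, the proximal gradient method gives the upper bound $\cO(\ve^{-2})$~\cite[Section 10.3]{B17}. For the lower bound, apply Theorem~\ref{th:low} to each $p\in(p(h),2)$ and let $p\downarrow p(h)$.
\end{proof}

\section{Conclusions}\label{sec:con}

One number attached to the penalty determines how much a Lipschitz Hessian helps in nonconvex composite optimization. The exponents $2$ and $7/4$ are the endpoints of a continuous range, and the penalties $|t|^p$ fill that range. The $\ell_1$ norm sits at the hard end, so some relaxation such as that in~\cite{Z25} is needed to reach $7/4$ there.

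The results have the following limits. At $p=p(h)$, the two bounds match only up to a factor $\ve^{-o(1)}$. The hard instances have a weight and scale that depend on $\ve$, and we have not quantified their dimension. Better rates may therefore hold for one fixed $\lambda$ and $\theta$, or in moderate dimension. The long step requires a global minimization in one variable, and the evaluations of $\psi$ that it uses are not counted. Finally, the classification does not cover nonconvex penalties such as $|t|^p$ with $p<1$.

\appendix
\section{Proof of Lemma~\ref{lem:index}}\label{app}

We begin with a comparison principle. Let $U\ge0$ be smooth with $\cA_pU\le0$. Let $\mathcal I$ be a compact interval, and define $K_p$ by~\eqref{eq:riesz} with $\rho$ supported in $\mathcal I$. Then
\begin{equation}\label{eq:cmp}
U\ge\frac{\min_{\mathcal I}U}{\max_{\mathcal I}K_p}\,K_p\qquad\text{on }\R .
\end{equation}
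Indeed, the difference $F$ of the two sides is nonnegative on $\mathcal I$ and has a nonnegative lower limit at infinity. If it were negative somewhere, it would be nonconstant and would have a global minimizer $t\notin\mathcal I$. Then $\cA_pF(t)>0$. But~\eqref{eq:riesz} gives $\cA_pF(t)=\cA_pU(t)\le0$, a contradiction.

(a) Take $p_k\uparrow p(h)$ such that $h$ has $({\rm S}_{p_k})$. If $p(h)<2$, the integrands of $\cA_{p_k}U(t)$ have a common integrable lower bound. Fatou's lemma then gives $\cA_{p(h)}U(t)\le0$.

If $p(h)=2$, then $K_{p_k}\to1$ locally uniformly. By~\eqref{eq:cmp}, every profile satisfies $U\ge\min_{\mathcal I}U$ for every $\mathcal I$, and so is constant. Thus $h$ has degree at most two on every line. The same is true of its mollifications in $\R^\nu$, whose third derivatives therefore vanish. Passing to the limit, $h$ is a polynomial of degree at most two.

(b) By hypothesis, there are functions $\alpha,\alpha'$ in some space $L_p(\mathfrak m)$ with $\|x+td\|_*^p=\int|\alpha+t\alpha'|^p\,d\mathfrak m$ for all $t$. The corresponding profile is
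\[
U(t)=p(p-1)\int_{\alpha'\ne0}|\alpha'|^pK_p(t+\alpha/\alpha')\,d\mathfrak m .
\]
This is a mixture of translates of $K_p$ with finite total weight. Hence $\cA_pU\le0$ by~\eqref{eq:riesz}.

(c) Suppose that $h$ has $\Sp$, and let $v$ be the nonaffine convex part on the given line. Then $U=(v*\rho)''$ is nonnegative and not identically zero. It differs from a profile of $h$ by a constant, so $\cA_pU\le0$. By~\eqref{eq:cmp}, there is $c>0$ with $U(t)\ge c|t|^{p-2}$ for large $|t|$. Integrating twice shows that $v*\rho$ grows at least like $|t|^p$. Thus $p\le q$.

(d) At a global minimizer $t$ of a nonconstant profile, $\cA_pU(t)>0$ for every $p\in(1,2)$. \qed

\end{document}
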